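# When Subsampling in Time Is Nearly Optimal: A Simulation Theorem for Private Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregate time series can be published privately by reading it at random time steps, adding Gaussian noise, and interpolating. We ask how much a more elaborate mechanism could gain. Consider $T$ counts, each at most $N$. Take any mechanism that gives $\rho$-zero-concentrated differential privacy (zCDP) to individuals present at up to $I$ steps, with a parameter that grows at most proportionally for those present more often. For $I=T$ this is ordinary zCDP. Suppose its mean absolute error (MAE) is bounded by a convex, $O(1)$-Lipschitz function $g$ of the signal. We prove that non-adaptive, possibly non-uniform sampling with independent Gaussian noise achieves MAE at most $\mathrm{polylog}(N(1+\rho)T/I)\cdot(g(x)+1)$ on every signal $x$, at essentially the same privacy level. For shift-invariant convex signal classes, uniform sampling suffices, and metric entropy determines the best such guarantee up to the same losses. The interpolation is not claimed to be efficient. We also show polynomial gaps if one drops convexity, replaces MAE by root mean squared error, replaces zCDP by approximate differential privacy, or drops the proportional growth condition.

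## 1 Introduction

Suppose a city wants to publish how many people pass through a station every five minutes. Planners need the broad shape of this signal, while each traveler needs their whole history of visits to stay hidden. A regular commuter affects many entries, so perturbing every entry takes a lot of noise.

Koga et al. (2022) proposed to keep a random subset of the time steps, perturb those, and interpolate. They proved that this reduces sensitivity when each individual participates in at most $I$ of the $T$ steps, and they observed lower MAE in experiments. They left open utility guarantees, the role of the interpolation scheme, and the value of sampling features beyond time series. Behind all three is the question of whether the approach is the right one. It ignores individual records, fixes what to measure before seeing any data, and never combines time steps before adding noise. A general mechanism has none of these restrictions.

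We show that the restrictions cost little under two assumptions on the competing mechanism. The first is that it satisfies zCDP with *graceful degradation*: an individual who exceeds the participation limit by some factor sees the zCDP parameter grow by at most that factor. The second is that its MAE is bounded by a convex, $C$-Lipschitz function $g$ of the signal. The standard example is $g(x)=r+C\,\mathrm{dist}(x,\Theta)$, where $\Theta$ is any convex class, such as a class of smooth, band-limited, monotone or bounded-variation signals.

Under these assumptions, Theorem 1 gives a sampling mechanism whose error on every signal $x$ is at most
$$\ell^{\,O(\log 2C)}\,(g(x)+1),\qquad \ell=\log_2\big(4N(1+\rho)T/I\big).$$
A dense version has exactly the required privacy. A sparse version has it up to a constant factor and a small failure probability. The loss does not depend on $T$ when $I$ is proportional to $T$. The order of the coordinates plays no role, so the theorem applies to arbitrary binary features.

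We then specialize to shift-invariant convex classes. Theorem 2 gives an entropy formula for the best guarantee under the same assumptions, up to logarithmic factors and an additive constant. Uniform sampling attains it, and one noisy sample serves all such classes of sufficiently small entropy. Theorem 3 shows that four of the hypotheses of Theorem 1 cannot be removed.

The main difficulty is that privacy constrains a mechanism through the *largest* change in the counts. A mechanism can therefore learn a great deal from a few tall spikes that sampling would miss. We use convexity to run the mechanism on an average of independent signals, which lowers the spikes, and then recover the spikes of one signal from several such runs. This turns the private mechanism into a compression scheme, whose messages we replace by noisy samples.

### 1.1 Related Work

Rastogi and Nath (2010) release time series by perturbing Fourier coefficients. Koga et al. (2022) introduced amplification by sampling time steps, and Schuchardt et al. (2025) analyze structured sampling for private forecasting. These works study particular mechanisms, whereas we compare sampling with all mechanisms that satisfy our assumptions.

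The closest optimality results come from the geometry of private linear queries (Hardt and Talwar, 2010; Nikolov et al., 2013). Correlated Gaussian noise is nearly optimal in the worst case over large datasets (Edmonds et al., 2020) and among unbiased mechanisms (Nikolov and Tang, 2024). Neither statement covers a biased mechanism that exploits structure in the aggregate. Błasiok et al. (2019) characterize zCDP query release by packing numbers at constant relative error $\alpha$, with a gap of about $1/\alpha$ in general. They treat arbitrary workloads, while we treat coordinate counts with arbitrary convex structure. In our setting the gap is polylogarithmic at every accuracy above one count.

Convexity is known to make simple procedures nearly optimal for a single linear functional, both without privacy (Donoho and Liu, 1991) and under local privacy (Rohde and Steinberger, 2020). For recovering a whole vector, adaptivity can help polynomially even on convex classes; see Krieg et al. (2026). Neykov (2022) characterizes Gaussian denoising over bounded convex sets by local entropy, under squared loss.

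Our proofs adapt several known ideas:

- the mutual information bound for zCDP (Bun and Steinke, 2016);
- the median decoder of CountSketch (Charikar et al., 2002);
- the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012);
- minimum-distance estimation (Yatracos, 1985);
- the averaging behind the weak-type theorems of Stein (1961) and Nikishin (1970).

## 2 Preliminaries and Problem Setting

Fix integers $N\ge2$ and $1\le I\le T$, and a real $\rho>0$. Let $Q=[0,N]^T$. An individual is a nonempty set $d\subseteq[T]$ of time steps. A dataset $D$ is a finite multiset of individuals whose *count signal* $x=\sum_{d\in D}\mathbf 1_d$ lies in $Q$. A mechanism sees all of $D$ and outputs an estimate of $x$, which we may assume lies in $Q$.

We measure error by the MAE norm
$$\|x\|=\frac1T\sum_t|x_t|.$$
Distances and Lipschitz constants refer to this norm unless stated otherwise. Absolute values, minima and positive parts of vectors are coordinatewise. We write $\mathrm{MI}$ for mutual information in nats, and $c$ for absolute constants that may change between lines. Throughout, $\ell=\log_2(4N(1+\rho)T/I)$.

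The *budget* of a nonempty set of time steps is
$$\kappa(d)=\rho\max\{1,|d|/I\}.$$

**Definition 1** (after Bun and Steinke, 2016). A mechanism $M$ is *$\kappa$-zCDP* if, for all $D$, $d$ and $\alpha>1$, the Rényi divergence of order $\alpha$ between $M(D)$ and $M(D\cup\{d\})$ is at most $\alpha\kappa(d)$ in both directions.

A constant budget gives ordinary zCDP. We use the following facts from Bun and Steinke (2016). Gaussian noise of variance $s^2$ on a query of Euclidean sensitivity $\Delta$ gives $\Delta^2/(2s^2)$-zCDP. Parameters add under composition. Pure $\epsilon$-differential privacy (DP) implies $\epsilon^2/2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Our analysis uses random signals. A *source* is a pair $(X,S)$, where $X$ is a random point of $Q$ and $S$ is side information. Its *deviation profile* is the deterministic vector
$$a=\mathbb E\,\big|X-\mathbb E[X\mid S]\big|.$$
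A *hint* is a variable $U$ generated from $(X,S)$ with fresh randomness. Its *rate* is $\mathrm{MI}(X;U\mid S)$. All variables take values in standard Borel spaces. For $u\in[0,\infty)^T$, put
$$\mathcal E(u)=\max_{\emptyset\ne G\subseteq[T]}\ \kappa(G)\min_{t\in G}u_t^2 .$$

## 3 Optimality of Subsampling

We first state the assumptions, then derive a compression scheme from them, and finally turn that scheme into a sampling mechanism.

### 3.1 Assumptions

Fix a competing mechanism $M$.

**Assumption 1** (graceful privacy). For all $D$ and $d_1,\dots,d_n$ whose combined counts lie in $Q$,
$$\mathrm{KL}\big(M(D\cup\{d_1,\dots,d_n\})\,\big\|\,M(D)\big)\le\Big(\sum_i\sqrt{\kappa(d_i)}\Big)^2 .$$

Every $\kappa$-zCDP mechanism satisfies this. So does the filtered and subsampled mechanism of Koga et al. (2022), with $\rho=pI/(2s^2)$ for sampling rate $p$ and noise variance $s^2$. Appendix A.1 verifies both claims. The assumption mirrors their guarantee that $\epsilon$ grows like the square root of excess participation.

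**Assumption 2** (convex guarantee). There is a convex, $C$-Lipschitz function $g:Q\to[0,\infty)$, with $C\ge1$, such that $\mathbb E\|M(D)-x\|\le g(x)$ for every dataset $D$ with count signal $x$.

Only the guarantee must be convex. The mechanism and its actual error are otherwise arbitrary.

### 3.2 Compression by a Private Mechanism

Both assumptions are in force in this subsection.

#### 3.2.1 Compression by Clipping Only

If a signal stays in a small box, privacy limits how much $M$ reveals about it. We can force it into a box and pay for the part that is cut off.

**Lemma 1.** Let $(X,S)$ be a source and $b=\mathbb E[X\mid S]$. Let $u$ be a deterministic vector with entries in $\{0\}\cup[1,\infty)$. There is a hint $Y\in Q$ of rate at most $9\ell^2\mathcal E(u)$ such that
$$\mathbb E\|Y-X\|\le \mathbb Eg(X)+(C+1)\big(1+\mathbb E\|(|X-b|-u)_+\|\big).$$
Its conditional law depends only on $X$ and $b$.

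#### 3.2.2 Compression by Averaging and Clipping

A source with rare spikes needs a box much wider than its deviation profile. The next lemma reduces the ratio from $L$ to about $L^{2/3}$, at a rate that does not depend on $L$.

**Lemma 2.** Let $(X,S)$ be a source and $V=X-\mathbb E[X\mid S]$. Let $a$ be a deterministic vector with $\mathbb E|V|\le2a$. Let $L\ge1$ be an integer, $m=\lceil L^{2/3}\rceil$, and $\zeta=\mathbb E\|(|V|-La)_+\|$. There is a hint $U$ of rate at most $c\ell^5\mathcal E(a)$ such that $V'=X-\mathbb E[X\mid S,U]$ satisfies
$$\mathbb E\|(|V'|-48ma)_+\|\le128\big(\mathbb Eg(X)+(C+1)(\zeta+3)\big)+4 .$$

After $O(\log\ell)$ applications the ratio is constant, and Lemma 1 finishes the job.

**Lemma 3** (compression). There are $\beta=c\ell^6$ and $\Lambda_0=\ell^{O(\log2C)}\ge1$ with the following property. Every source with deviation profile $a$ has a hint $U$ of rate at most $\beta\,\mathcal E(a)$ such that
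$$\mathbb E\big\|X-\mathbb E[X\mid S,U]\big\|\le\Lambda_0\,(\mathbb Eg(X)+1).$$

### 3.3 Algorithm

A *plan* at noise level $s$ is a list of nonempty sets $G_1,\dots,G_k\subseteq[T]$ with
$$\sum_{j=1}^k\frac1{\kappa(G_j)}\le s^2. \tag{1}$$
In particular, $k\le s^2\rho T/I$.

**Algorithm 1** (sampling mechanism). The input is a count signal $x$.

1. Draw a plan and an interpolation map, independently of the data. The map may be randomized.
2. For each $j$, make one *probe*, using independent standard Gaussians $\xi$.
   - *Sparse version:* draw $t_j$ uniformly from $G_j$ and record $(t_j,\ x_{t_j}+s\xi_j)$.
   - *Dense version:* record $x_t+s\sqrt{|G_j|}\,\xi_{j,t}$ for every $t\in G_j$.
3. Apply the interpolation map to the records and output the result.

The sparse version with every $G_j=[T]$ is the unfiltered mechanism of Koga et al., with sampling with replacement and a general interpolation map. The next proposition follows their argument.

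**Proposition 1.** The dense version is $\kappa$-zCDP. Suppose $s^2\ge\ln(1/\delta)/\rho$. Then for each individual $d$, the sparse version is $2\kappa(d)$-zCDP conditionally on the plan and sampled times, outside an event of probability $\delta$. It is therefore $(2\rho+\sqrt{8\rho\ln(1/\delta)},\,2\delta)$-DP for individuals with at most $I$ steps.

Our main result is the following.

**Theorem 1.** Suppose some mechanism satisfies Assumptions 1 and 2. For every $s\ge c\ell^4N$, and for either version, there is a sampling mechanism at noise level $s$ whose output satisfies
$$\mathbb E\|\hat x-x\|\le\ell^{\,O(\log2C)}\,(g(x)+1)$$
for every count signal $x$.

At the smallest permitted $s$, the sparse version reads $O(\ell^8\rho N^2T/I)$ time steps.

The proof rests on a dichotomy. If a hint moves the posterior mean a lot, probes extract information about that hint. Otherwise, Lemma 3 replaces the hint by one of half the rate. After logarithmically many halvings, the hint can be discarded.

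The same proof has a consequence for local privacy.

**Corollary 1.** Let $I=T$, and suppose a $\rho$-zCDP mechanism satisfies Assumption 2. For $0<\epsilon\le1$, there is a non-interactive, public-coin, $\epsilon$-locally private protocol with $O(\ell^8\rho N^2/\epsilon^2)$ users, each reporting one randomized feature, with the following guarantee. If the users are i.i.d. on $\{0,1\}^T$ with mean $x/N$, where $x$ is integral, it estimates $x$ with the error bound of Theorem 1.

#### 3.3.1 Uniform Sampling for Shift-Invariant Classes

Let $\Theta\subseteq Q$ be nonempty, closed, convex and invariant under cyclic shifts of time. Let $e^{H(v)}$ be the least number of balls of radius $v$, centered in $\Theta$, that cover $\Theta$. Define
$$r_*=\inf_{v>0}\Big\{v+\sqrt{\frac{I\,H(v)}{\rho T}}\Big\}.$$

**Theorem 2.**

(a) If a mechanism satisfies Assumption 1 and has expected MAE at most $r+C\,\mathrm{dist}(x,\Theta)$ on every dataset, where $r\ge0$ and $C\ge1$, then $r_*\le\ell^{O(\log2C)}(r+1)$.

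(b) Let $v>0$ and $k\ge c\ell^3\max\{1,H(v)\}$. Sample $k$ time steps uniformly and independently, and add Gaussian noise of variance $s^2=kI/(\rho T)$. This plan satisfies (1), and some interpolation map achieves, for every count signal $x$,
$$\mathbb E\|\hat x-x\|\le c\ell\,\big(\mathrm{dist}(x,\Theta)+v+1\big)+c\ell^{3/2}\sqrt{\frac{I\,H(v)}{\rho T}} .$$

Thus $O(\ell^3(1+r_*^2\rho T/I))$ samples give a nearly optimal guarantee, and so does any larger number. For example, if $H(v)$ is of order $(A/v)^\gamma$ at the relevant scales, then $r_*$ is of order $(A^\gamma I/(\rho T))^{1/(2+\gamma)}$.

#### 3.3.2 What Remains When Assumption 1 Fails

A mechanism might offer no guarantee to individuals above the participation limit. Sampling still competes with it, at an extra cost.

**Corollary 2.** Suppose $M$ is $\rho$-zCDP and satisfies Assumption 2, both only on datasets whose individuals have at most $I$ steps. Then Theorem 1 holds with the error bound and the lower bound on $s$ multiplied by $O(\sqrt{T/I})$.

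The extra factor is constant when $I$ is proportional to $T$, as in the real-data experiments of Koga et al.

## 4 Separations

We next ask whether the hypotheses of Theorem 1 are needed.

1. Can the guarantee be non-convex?
2. Can MAE be replaced by root mean squared error (RMSE)?
3. Can the competitor be merely $(\epsilon,\delta)$-DP?
4. Can Corollary 2 avoid a power of $T/I$?

### 4.1 Setup

Take $\rho=1$, $N$ sufficiently large, and $T=N^{20}$, so that $\ell=O(\log N)$. The hard signals are $N$ times the indicators of random sets of time steps.

### 4.2 Results

All four answers are negative.

**Theorem 3.** In each case below, there is a mechanism with expected error at most $g(x)$ such that every sampling mechanism has expected error $\Omega(N^{1/8})\,(g(x)+1)$ at some count signal $x$.

| Case | $I$ | Privacy of the mechanism | Norm | Guarantee $g$ |
|---|---|---|---|---|
| (i) | $T$ | $1$-zCDP | MAE | $25$-Lipschitz, not convex |
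| (ii) | $T$ | $1$-zCDP | RMSE | convex, $1$-Lipschitz |
| (iii) | $T$ | $(1,\exp(-N^{1/5}))$-DP | MAE | convex, $1$-Lipschitz |
| (iv) | $T/N$ | $1$-zCDP for at most $I$ steps | MAE | convex, $1$-Lipschitz |

### 4.3 Discussion

In each case the better mechanism privately selects among exponentially many candidate signals. Theorem 1 shows that under Assumptions 1 and 2, neither selection nor any other technique gives such a gain.

## 5 Conclusion and Future Work

Under graceful concentrated privacy, every convex $O(1)$-Lipschitz MAE guarantee for bounded counts can be met by sampling, adding independent noise and interpolating. The losses are a polylogarithmic factor and an additive constant. For shift-invariant convex classes, the sampling can be uniform and the optimal guarantee is described by metric entropy.

Our interpolation maps come from a minimax argument, and it is open when they can be computed efficiently. We have not optimized the logarithmic factors. We also do not know the correct dependence on the Lipschitz constant.

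## A Proof of Results

### A.1 Proof of the Claims in Section 3.1

Suppose the Rényi divergences satisfy $\mathrm D_\alpha(P_1\|P_2)\le\alpha\rho_1$ and $\mathrm D_\alpha(P_2\|P_3)\le\alpha\rho_2$ for all $\alpha>1$. Apply Hölder's inequality to
$$\mathbb E_{P_2}\big[(P_1/P_2)^\alpha(P_2/P_3)^{\alpha-1}\big],$$
with exponent $1+\frac{\alpha-1}{\alpha}\sqrt{\rho_2/\rho_1}$ on the first factor. This gives $\mathrm D_\alpha(P_1\|P_3)\le\alpha(\sqrt{\rho_1}+\sqrt{\rho_2})^2$, as in the group privacy argument of Bun and Steinke. Induction and the limit $\alpha\downarrow1$ show that $\kappa$-zCDP implies Assumption 1.

The filter $A$ of Koga et al. has spectral norm at most one. Revealing the sampled set bounds the divergence by
$$\frac p{2s^2}\sum_t\Big(A\sum_i\mathbf 1_{d_i}\Big)_t^2\le\frac p{2s^2}\Big(\sum_i\sqrt{|d_i|}\Big)^2 .$$
This gives Assumption 1 with $\rho=pI/(2s^2)$. ∎

### A.2 Proof of Lemma 1

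Clip $X$ to the box $[b-u,b+u]$ and round down, obtaining $x'\in Q$. Let $x^0=\lfloor(b-u)_+\rfloor$. Since each $u_t$ is zero or at least one, $0\le x'-x^0\le3u$.

Let $D^0$ be the dataset of singletons with counts $x^0$. It depends only on $b$. Form $D'$ by adding the nonempty sets among
$$d_j=\{t:x'_t-x^0_t\ge j\},\qquad j=1,\dots,N.$$
Then $D'$ has counts $x'$. On $d_j$ we have $u_t\ge j/3$, so $\kappa(d_j)\le9\mathcal E(u)/j^2$. Since $\sum_{j\le N}1/j\le\ell$, Assumption 1 gives
$$\mathrm{KL}\big(M(D')\,\|\,M(D^0)\big)\le9\ell^2\mathcal E(u).$$

Put $Y=M(D')$. Its rate is at most the expected divergence from any reference law that depends only on $S$, which proves the rate bound. Finally,
$$\mathbb E\|Y-X\|\le\mathbb Eg(x')+\mathbb E\|x'-X\|\le\mathbb Eg(X)+(C+1)\,\mathbb E\|x'-X\|,$$
and $|x'-X|\le1+(|X-b|-u)_+$. ∎

### A.3 Proof of Lemma 2

**Step 1: run the mechanism on an average.** Let $\omega_i=(X^i,S^i)$, for $i=1,\dots,m$, be independent copies of the source, with $\omega_1$ the source itself. Write $V^i$ for their residuals, $\mathbf S=(S^1,\dots,S^m)$, and bars for averages over $i$. Then $\bar b=\mathbb E[\bar X\mid\mathbf S]$ satisfies $\bar X-\bar b=\bar V$. By convexity, $\mathbb Eg(\bar X)\le\mathbb Eg(X)$.

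Set $u_t=2\ell La_t/m$ if $a_t\ge1$, and $u_t=0$ otherwise. Since $m\le L$, this is a valid choice in Lemma 1.

For $a_t\ge1$, let
$$W=\sum_i\min\{1,\ |V^i_t|/(La_t)\}.$$
This is a sum of independent $[0,1]$ variables with mean at most $2m/L\le2$. Hence $\mathbb Ee^W\le e^4$ and $\Pr\{W>2\ell\}\le1/N$. Moreover,
$$|\bar V_t|\le\frac{La_t}mW+\frac1m\sum_i(|V_t^i|-La_t)_+,$$
and the first term is at most $N$. Therefore
$$\mathbb E(|\bar V_t|-u_t)_+\le1+\mathbb E(|V_t|-La_t)_+ .$$
For $a_t<1$ we simply have $\mathbb E|\bar V_t|\le2$.

Apply Lemma 1 to $(\bar X,\mathbf S)$ to obtain $Y$. Put $\Delta=Y-\bar X$ and $\mu=\mathbb E|\Delta|$. Then
$$\|\mu\|\le\mathbb Eg(X)+(C+1)(\zeta+3). \tag{2}$$

The joint law is invariant under permuting the $\omega_i$, and the $X^i$ are independent given $\mathbf S$. So
$$\mathrm{MI}(X^1;Y\mid\mathbf S)\le\frac1m\mathrm{MI}(X^1,\dots,X^m;Y\mid\mathbf S)\le\frac{36\ell^4L^2}{m^3}\mathcal E(a)\le36\ell^4\mathcal E(a).$$
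The variables $S^2,\dots,S^m$ are independent of $\omega_1$. Consequently
$$Z=m(Y-\bar b)=V+\sum_{i\ge2}V^i+m\Delta$$
is a hint for $(X,S)$ of rate at most $36\ell^4\mathcal E(a)$.

**Step 2: take medians.** Let $n$ be the least odd integer that is at least $32\ln(2N)$. Generate $Z$ a total of $n$ times, keeping $\omega_1$ and redrawing everything else. Let $U$ be the list of results. They are independent given $\omega_1$, so $U$ has rate at most $c\ell^5\mathcal E(a)$.

We construct a function $\hat V$ of $U$ such that, for every $t$,
$$\mathbb E(|\hat V_t-V_t|-24ma_t)_+\le64\mu_t+2. \tag{3}$$
If $a_t<1$ or $\mu_t>a_t$, then $\hat V_t=0$ works. Otherwise, let $\hat V_t$ be the median of the $n$ values of $Z_t$, clipped to $[-N,N]$.

Markov's inequality gives $\Pr\{|\sum_{i\ge2}V_t^i|>16ma_t\}\le1/8$, and this event is independent of $\omega_1$. Define
$$\tau=\min\big\{v\ge0:\Pr\{|\Delta_t|>v\mid\omega_1\}\le1/4\big\}.$$
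Given $\omega_1$, each repetition is within $16ma_t+m\tau$ of $V_t$ with probability at least $5/8$. By Hoeffding's inequality the median is too, except with probability $e^{-n/32}\le1/(2N)$. Thus the left side of (3) is at most
$$m\,\mathbb E(\tau-8a_t)_++1 .$$

It remains to cancel the factor $m$. Fix $v\ge8a_t$ and let $\pi=\Pr\{|\Delta_t|>v\}$. Since $\mu_t\le a_t$, we have $\pi\le1/8$. The variables
$$f_i=\Pr\{|\Delta_t|>v\mid\omega_i\}-\pi$$
are projections of one indicator onto mutually orthogonal subspaces of $L^2$. They have the same law, so Bessel's inequality gives $m\,\mathbb Ef_1^2\le\pi$. It follows that
$$\Pr\{\tau>v\}\le\Pr\{f_1>1/8\}\le\frac{64}m\Pr\{|\Delta_t|>v\}.$$
Integrating over $v\ge8a_t$ yields $m\,\mathbb E(\tau-8a_t)_+\le64\mu_t$, which proves (3).

**Step 3: pass to the posterior mean.** We have $V'=(V-\hat V)-\mathbb E[V-\hat V\mid S,U]$. The triangle inequality and Jensen's inequality give
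$$\mathbb E(|V_t'|-48ma_t)_+\le2\,\mathbb E(|V_t-\hat V_t|-24ma_t)_+ .$$
Average over $t$ and use (2) and (3). ∎

### A.4 Proof of Lemma 3

Write $r=\mathbb Eg(X)$. For any side information $S'$ containing $S$, the triangle and Jensen inequalities give $\mathbb E|X-\mathbb E[X\mid S']|\le2a$. We may therefore apply Lemma 2 repeatedly with the original $a$, adding each hint to the side information.

Start with $L_0=N$, for which $\zeta_0\le1$. The successive parameters satisfy
$$L_{j+1}=48\lceil L_j^{2/3}\rceil\le96L_j^{2/3},\qquad \zeta_{j+1}+r+1\le cC(\zeta_j+r+1).$$
Hence $L_j\le96^3N^{(2/3)^j}$. After $J=\lceil\log_{3/2}\ell\rceil$ rounds, $L_J\le2\cdot96^3$.

Now apply Lemma 1 with $u_t=L_Ja_t$ if $a_t\ge1$, and $u_t=0$ otherwise. The resulting $Y$ has rate at most $c\ell^2\mathcal E(a)$ and error at most $r+(C+1)(\zeta_J+3)$.

Let $U$ consist of all these hints. By the chain rule its rate is at most $c\ell^6\mathcal E(a)$. The error of $\mathbb E[X\mid S,U]$ is at most twice that of $Y$, and hence at most
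$$(cC)^{J+1}(r+1)=\ell^{O(\log2C)}(r+1). \qquad ∎$$

### A.5 Proof of Proposition 1

For all $d$ and $G$,
$$\kappa(G)\frac{|d\cap G|}{|G|}=\rho\max\Big\{\frac{|d\cap G|}{|G|},\frac{|d\cap G|}I\Big\}\le\kappa(d).$$
By (1), $\nu=\sum_j|d\cap G_j|/|G_j|$ is at most $s^2\kappa(d)$. The dense version has zCDP parameter $\nu/(2s^2)\le\kappa(d)$.

In the sparse version, let $W$ count the probes that land in $d$. Given the plan, $W$ is a sum of independent Bernoulli variables with mean $\nu$, so $\mathbb Ee^W\le e^{2\nu}$. Thus $W\le2\nu+\ln(1/\delta)$ except with probability $\delta$. When this holds, the conditional zCDP parameter is $W/(2s^2)\le2\kappa(d)$. Convert to approximate DP and add the failure probability. ∎

### A.6 Proof of Theorem 1

We use the transportation lemma (Boucheron et al., 2013, Chapter 4). If $\mathbb E_{P_0}e^{\theta W}\le e^{v\theta^2/2}$ for all real $\theta$, then for every $P_1$,
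$$(\mathbb E_{P_1}W)^2\le2v\,\mathrm{KL}(P_1\|P_0). \tag{4}$$
We call such a $v$ a variance proxy.

Fix a random signal $X\in Q$ and a noise level $\sigma\ge N$. Put $R=\Lambda_0(\mathbb Eg(X)+1)$. Say that a probe of the set $G$ at level $\sigma$ *costs* $1/\kappa(G)$. All sets chosen below depend only on probability laws, never on observed values.

**Step 1: halve the rate of a hint.** Let $U$ be a hint for $(X,S)$ of rate at most $h$, where $h>0$. We add probes to the side information one at a time. Let $S'$ denote $S$ together with the probes made so far, and put
$$b'=\mathbb E[X\mid S'],\qquad\tilde X=\mathbb E[X\mid S',U],\qquad\tilde a=\mathbb E|\tilde X-b'|.$$
While $\mathcal E(\tilde a)>h/(2\beta)$, make a probe $Z$ of a set $G$ attaining the maximum in $\mathcal E(\tilde a)$.

To bound what this probe reveals, fix values of $S'$ and $U$, and let $\phi=\mathrm{sign}(\tilde X-b')$. For a sparse probe $(t,y)$, let $W=\phi_t(y-b'_t)$. For a dense probe, let $W=|G|^{-1}\sum_{t\in G}\phi_t(y_t-b'_t)$.

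Under the law of $Z$ given $S'$ alone, with $\phi$ held fixed, $W$ is centered. By Hoeffding's lemma it has variance proxy $N^2/4+\sigma^2\le5\sigma^2/4$. Under the law of $Z$ given $(S',U)$, its mean is $|G|^{-1}\sum_{t\in G}|\tilde X_t-b'_t|$. Applying (4), averaging, and using Jensen's inequality gives
$$\mathrm{MI}(U;Z\mid S')\ge\frac{\min_{t\in G}\tilde a_t^2}{3\sigma^2}>\frac h{6\beta\sigma^2\kappa(G)} .$$
By the chain rule and data processing, the left sides sum to at most $\mathrm{MI}(U;X\mid S)\le h$. So the procedure stops, at a total cost of at most $6\beta\sigma^2$.

At that point, apply Lemma 3 to the source $(\tilde X,S')$. Its profile is $\tilde a$, and $\mathbb Eg(\tilde X)\le\mathbb Eg(X)$. We obtain a hint $U'$ generated from $(\tilde X,S')$. Data processing and the tower property give
$$\mathrm{MI}(X;U'\mid S')\le h/2,\qquad\mathbb E\big\|\mathbb E[X\mid S',U']-\mathbb E[X\mid S',U]\big\|\le R. \tag{5}$$
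We now discard $U$ and keep $U'$.

**Step 2: remove the hint.** Let $S$ be the probes made so far, initially none. Put $b=\mathbb E[X\mid S]$ and $\eta=\mathbb E\|X-b\|$.

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(v)=1/(1+|v|)$. Let
$$f(x)=\frac1T\sum_t\varphi(x_t-b_t).$$
Given $S$, this function is convex and $\ell$-Lipschitz on $Q$.

Lemma 3 supplies a hint $U$ of rate at most $\beta N^2\rho T/I$ with
$$\mathbb Ef(\mathbb E[X\mid S,U])\ge\mathbb Ef(X)-\ell R .$$
Apply Step 1 a total of $n=O(\ell)$ times, until the rate bound is at most $N^{-2}$. Track the expectation of $f$ at the posterior mean given the current probes and hint.

- Adding probes does not decrease it, by Jensen's inequality.
- Replacing the hint decreases it by at most $\ell R$, by (5).
- Dropping the last hint decreases it by at most $\ell$. Indeed, (4) with proxy $N^2/4$ shows that each coordinate of the posterior mean moves by at most one in expectation.

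Let $b'$ now be the posterior mean given all the probes and no hint. We have shown that
$$\mathbb Ef(X)-\mathbb Ef(b')\le R':=\ell(n+2)R .$$

Expand $f$ around $b'$. The linear term has mean zero, so
$$\frac1T\sum_t\mathbb E\,\frac{(X_t-b'_t)^2}{1+|X_t-b_t|+|b'_t-b_t|}\le2R'.$$
Since $\mathbb E\|b'-b\|\le\eta$, the Cauchy–Schwarz inequality shows that $\eta'=\mathbb E\|X-b'\|$ satisfies
$$\eta'^2\le2R'(1+2\eta).$$

Thus the quantity $w=\max\{\eta,1\}/(6R')$ is replaced by at most $\sqrt w$. Initially $w\le N$. After $\lceil\log_2\ell\rceil$ repetitions of this step, $w\le2$.

We conclude that a fixed list of probes, of total cost at most $B\sigma^2$ with $B=c\ell^8\ge1$, estimates $X$ with expected error at most
$$12R'\le c\ell^2\Lambda_0(\mathbb Eg(X)+1).$$

**Step 3: meet the budget.** Put $\lambda=\sqrt B$, and let $s\ge\lambda N$. Apply the conclusion of Step 2, with $\sigma=s/\lambda$, to
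$$X^\circ=\mathbb EX+(X-\mathbb EX)/\lambda .$$
Convexity gives $X^\circ\in Q$ and $\mathbb Eg(X^\circ)\le\mathbb Eg(X)$. A probe of $X^\circ$ at level $\sigma$ is a known affine function of a probe of $X$ at level $s$. The total cost is at most $B\sigma^2=s^2$, so (1) holds.

Undoing the scaling estimates $X$ with expected error at most $\Lambda_1(\mathbb Eg(X)+1)$, where $\Lambda_1=c\ell^6\Lambda_0$.

**Step 4: pass to every signal.** There are finitely many count signals. Consider the vectors
$$\Big(\mathbb E\|\hat x-x\|-\Lambda_1(g(x)+1)\Big)_x$$
achieved by sampling mechanisms of the chosen version at level $s$. They form a convex set, because the plan and interpolation map may be drawn at random.

Suppose no such vector has all coordinates below one. Separation then gives a probability distribution on count signals under which every such vector has mean at least one. This contradicts Step 3. Hence some sampling mechanism has error at most $\Lambda_1(g(x)+1)+1$ for all $x$. ∎

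### A.7 Proof of Corollary 1

Steps 1 and 2 above use three properties of a sparse probe $(t,y)$:

- it is generated from $X$ with fresh randomness;
- $\mathbb E[y\mid X,t]=X_t$;
- given $t$ and the side information, the centered value of $y$ has variance proxy $5\sigma^2/4$.

Fix a prior on integral $X$. Ask a fresh user for feature $t$ by $\epsilon$-randomized response, and rescale the answer to have mean $X_t$. Its law depends only on $X_t$, and it lies in an interval of length
$$N\frac{e^\epsilon+1}{e^\epsilon-1}\le\frac{3N}\epsilon .$$
So all three properties hold with $\sigma=2N/\epsilon$. Since $\kappa\equiv\rho$, Step 2 uses at most $\rho B\sigma^2$ probes. Omit Step 3 and apply Step 4. ∎

### A.8 Proof of Theorem 2

**Part (a).** Take $g=r+C\,\mathrm{dist}(\cdot,\Theta)$ and $R=\Lambda_0(r+1)$. Consider a source with $X\in\Theta$ and $\eta=\mathbb E\|X-\mathbb E[X\mid S]\|>2R$.

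Apply an independent uniform cyclic shift to $X$, and add the shift to the side information. Then contract toward a fixed point of $\Theta$ by the factor $2R/\eta$. The new source lies in $\Theta$ and has constant profile $2R$.

Apply Lemma 3 and undo the two transformations. This gives a hint for $X$, of rate at most $4\beta R^2\rho T/I$, that reduces the error of the posterior mean to $\eta/2$. Starting with no side information, at most $\ell$ such rounds reach error at most $2R$. Their total rate is at most $4\beta\ell R^2\rho T/I$.

Now let $X$ be uniform on a maximal subset of $\Theta$ with pairwise distances greater than $16R$. Its size $n$ satisfies $\ln n\ge H(16R)$. By Markov's inequality, the point of this subset nearest to the posterior mean equals $X$ with probability at least $3/4$. For $n\ge2$, Fano's inequality bounds the total rate below by
$$\mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/n)\big)\ge\tfrac16\ln n .$$
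Hence $H(16R)\le24\beta\ell R^2\rho T/I$, which also holds when $n=1$. Therefore $r_*\le(16+\sqrt{24\beta\ell})R$.

**Part (b).** Write $H=H(v)$. If $H=0$, output the center of the cover. So assume $H\ge\ln2$.

By the separation argument in Step 4 above, it suffices to bound the average error for each prior on count signals. We may assume the prior is shift-invariant, because the estimator can shift its records at random and undo the shift afterwards. Put $\eta=\mathbb E\,\mathrm{dist}(X,\Theta)$.

Add further noise to raise the noise level to
$$\sigma=\max\{s,\ 360\ell(\eta+v+1)\}.$$
Split the samples into $\lceil\log_2N\rceil$ batches of equal size $k_0\ge k/(2\ell)$, discarding any remainder.

*Truncated error.* Given $k_0$ samples from a law $P$ and $n\ge2$ candidate laws, the minimum-distance estimate selects a candidate $\hat P$ with
$$\mathbb E\,\mathrm{TV}(\hat P,P)\le3\min_i\mathrm{TV}(P_i,P)+c\sqrt{\ln n/k_0}$$
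(Yatracos, 1985; Devroye and Lugosi, 2001).

The total variation distance between single probes of $x$ and $y$ lies between $\|\min\{\sigma,|x-y|\}\|/(3\sigma)$ and $\|x-y\|/\sigma$. Use the centers of the cover as candidates. One batch then yields an estimate $\tilde x$ with
$$\mathbb E\|\min\{\sigma,|\tilde x-x|\}\|\le9(\mathrm{dist}(x,\Theta)+v)+c\sigma\sqrt{H/k_0} \tag{6}$$
for every $x\in Q$.

*Averaging.* Let $\mathbf t$ be the times in a batch. Draw $X'$ from the posterior given that batch, and put $Z=X-X'$. Given $\mathbf t$, the law of $Z$ is symmetric.

Take $m$ copies of this experiment that share $\mathbf t$ and are otherwise independent. Averaging their observations and adding noise produces a batch for $\bar X$. Convexity gives $\mathbb E\,\mathrm{dist}(\bar X,\Theta)\le\eta$. Jointly with the observations, $\bar X'$ has the same law as $\bar X$. Applying (6) to both shows that the average $\bar Z^{(m)}$ of the $m$ differences satisfies
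$$\mathbb E\|\min\{\sigma,|\bar Z^{(m)}|\}\|\le\gamma:=18(\eta+v)+c\sigma\sqrt{H/k_0}. \tag{7}$$
For a large enough constant in the hypothesis on $k$, we have $10\ell\gamma\le\sigma$.

*Removing the truncation.* Let $W$ be a symmetric real variable with $|W|\le N$. Let $\bar W^{(m)}$ be the average of $m$ independent copies, and put $q_m=\Pr\{|W|>m\sigma\}$. Lévy's inequality for the largest summand (Ledoux and Talagrand, 1991, Proposition 2.3) gives
$$\tfrac12\min\{1,mq_m\}\le\Pr\Big\{\max_{i\le m}|W^i|>m\sigma\Big\}\le2\Pr\{|\bar W^{(m)}|>\sigma\}.$$
Let $m$ range over the powers of two in $[1,N]$. Since $\sigma\ge1$,
$$\mathbb E|W|\le\mathbb E\min\{\sigma,|W|\}+\sigma\sum_mmq_m .$$
Combining the two displays gives
$$\min\{\sigma,\mathbb E|W|\}\le5\sum_m\mathbb E\min\{\sigma,|\bar W^{(m)}|\}.$$

Apply this to $Z_t$ given $\mathbf t$, and write $\psi_t=\mathbb E[\,|Z_t|\mid\mathbf t\,]$. By shift invariance, the law of $\psi_t$ does not depend on $t$. So (7) gives $\mathbb E\min\{\sigma,\psi_t\}\le5\ell\gamma$ for each $t$. Hence $\Pr\{\psi_t>10\ell\gamma\}\le1/2$.

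For each $t$, output $X'_t$ from the batch with the smallest $\psi_t$. This choice depends only on the sampled times. All batches have $\psi_t>10\ell\gamma$ with probability at most $1/N$, so the expected error is at most $10\ell\gamma+1$. Finally,
$$\sigma\sqrt{H/k_0}\le\sqrt{\frac{2\ell IH}{\rho T}}+c(\eta+v+1),$$
which gives the stated bound. ∎

### A.9 Proof of Corollary 2

Before running $M$, split each individual $d$ by a fixed rule into $\lceil|d|/I\rceil$ individuals with at most $I$ steps. The counts are unchanged. By group privacy, the parameter for $d$ is
$$\rho\lceil|d|/I\rceil^2\le A\kappa(d),\qquad A=4T/I .$$
Replacing $\rho$ by $A\rho$ at most doubles $\ell$. Steps 1 and 2 in the proof of Theorem 1 therefore give $\sum_j1/\kappa(G_j)\le AB\sigma^2$, with $B=c\ell^8$. Use $\lambda=\sqrt{AB}$ in Step 3 and finish with Step 4. ∎

### A.10 Proof of Theorem 3

**The hard signals.** In the four cases, take $q=N^{-1/2}$, $N^{-3/2}$, $1/2$ and $1/2$, respectively. Put $H=4qN^2T/I$ and $n=\lceil e^H\rceil$. Then $4\sqrt N\le H\le2N^3$.

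Choose sets $A_1,\dots,A_n\subseteq[T]$ by including each time step independently with probability $q$. Chernoff and union bounds show that some outcome satisfies
$$|A_i|=(1\pm1/N)qT,\qquad|A_i\cap A_j|=(1\pm1/N)q^2T\quad(i\ne j),$$
with each time step in at most $2qn$ sets. Put $x^i=N\mathbf 1_{A_i}$. Any two of these signals differ on between $0.9qT$ and $3qT$ steps.

Let $X$ be uniform on these signals, so $\mathrm{Var}(X_t)\le2qN^2$. A probe of either kind carries at most $\max_t\mathrm{Var}(X_t)/(2s^2)$ nats about $X$. There are at most $s^2T/I$ probes, and they are independent given $X$ and the plan. So any sampling mechanism reveals at most $H/4$ nats. By Fano's inequality, it has expected MAE $\Omega(qN)$ at some $x^i$, and expected RMSE $\Omega(\sqrt qN)$ at some $x^i$.

It remains to construct the better mechanisms.

**Case (i).** Let $B_i$ be the MAE ball of radius $qN/8$ around $x^i$. Define
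$$\theta_i(x)=\big(N/8-\mathrm{dist}_\infty(x,B_i)\big)_+,$$
where $\mathrm{dist}_\infty$ is distance in the maximum norm. One individual changes each score by at most one.

At most one score is positive. Otherwise some $y\in B_i$ and $y'\in B_j$ would differ by less than $N/4$ in every coordinate. This would force
$$\|y-x^i\|+\|y'-x^j\|\ge0.9q\cdot3N/4>qN/4,$$
a contradiction.

Adding standard Gaussian noise to all scores is therefore $1$-zCDP. Output the signal with the largest noisy score. If $x\in B_i$, this is the nearest signal $x^i$, except with probability $ne^{-N^2/256}\le1/N$. If $x$ lies in no ball, every possible output is within
$$\min_i\|x-x^i\|+3qN\le25\min_i\|x-x^i\|$$
of $x$. So $g(x)=1+25\min_i\|x-x^i\|$ is a valid guarantee, while sampling has error $\Omega(\sqrt N)$ at some $x^i$.

**A common tool.** The other cases use private Frank–Wolfe iterations (Talwar et al., 2015). Inner products and the norm $\|\cdot\|_2$ are now normalized by $1/T$, so $\|\cdot\|_2$ is RMSE.

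Let $F$ be convex and $L$-smooth on a polytope of diameter $\Delta$. Run $K$ steps with step sizes $2/(j+2)$. Suppose each step selects a vertex whose linear objective is within $\zeta$ of the best, in conditional expectation. Then
$$\mathbb EF(y_K)\le\min F+\frac{2L\Delta^2}{K+2}+\zeta. \tag{8}$$
This is the standard recursion (Jaggi, 2013) applied to the optimality gap minus $\zeta$.

**Case (ii).** Minimize $F(y)=\frac12\|y-x\|_2^2$ over $\Theta=\mathrm{conv}\{x^i\}$. Here $L\Delta^2\le3qN^2$.

Each score $\langle x-y,x^i\rangle$ has sensitivity at most $2qN$. Take $K=\lceil N^{1/4}\rceil$, and select each vertex by the exponential mechanism with parameter $1/K$. The whole procedure is $1$-DP, hence $1$-zCDP, and $\zeta=O(qNKH)$.

Both error terms in (8) are $O(N^{1/4})$. So the expected RMSE is at most $\mathrm{dist}_2(x,\Theta)+O(N^{1/8})$, while sampling has RMSE $\Omega(N^{1/4})$ at some $x^i$.

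**Cases (iii) and (iv).** Put $z=2x/N-\mathbf 1$ and $u^i=2x^i/N-\mathbf 1$. The $u^i$ are sign vectors with $|\langle u^i,u^j\rangle|\le3/N$ for $i\ne j$. Let
$$P=\mathrm{conv}\{0,u^1,\dots,u^n\},\qquad\Theta=\tfrac N2(\mathbf 1+P).$$
Take $\gamma=c_0N^{-1/8}$ for a large constant $c_0$, and $K=\lceil\gamma^{-2}\rceil$.

Let $F(y)$ be the average Huber loss of $z_t-y_t$. The loss at $v$ is $v^2/(2\gamma)$ if $|v|\le\gamma$, and $|v|-\gamma/2$ otherwise. Then $F(y)$ is within $\gamma/2$ of $\|z-y\|$, and $L\Delta^2\le4/\gamma$ on $P$. Its negative gradient $\phi$ is $(z-y)/\gamma$ clipped to $[-1,1]^T$.

At each step, use the scores
$$\theta_i=(\langle\phi,u^i\rangle-\gamma)_+ .$$
If $m$ of them are positive, summing the corresponding $u^i$ and applying Cauchy–Schwarz gives $m^2\gamma^2\le m+3m^2/N$. Hence $m\le2/\gamma^2$. So an individual with at most $I$ steps changes at most $4/\gamma^2$ scores, each by at most $2I/(TN\gamma)$.

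Add independent noise to every score. Select the largest noisy score if it exceeds $\gamma$, and the vertex $0$ otherwise. When all noise values are at most $\gamma$ in magnitude, the selection error is at most $3\gamma$. By (8), the output $\frac N2(\mathbf 1+y_K)$ then has MAE at most
$$\mathrm{dist}(x,\Theta)+O(N^{7/8}).$$

For (iii), use truncated Laplace noise. For sensitivity $\Delta_0$, it gives $(\epsilon',\delta')$-DP with magnitude at most
$$\frac{\Delta_0}{\epsilon'}\ln\Big(1+\frac{e^{\epsilon'}-1}{2\delta'}\Big)$$
(Geng et al., 2020). Take $\epsilon'=\gamma^2/(4K)$ and $\delta'=\epsilon'\delta$, where $\delta=\exp(-N^{1/5})$. Basic composition gives $(1,\delta)$-DP. The noise is at most $O(N^{-4/5}\gamma^{-5})$, which is below $\gamma$ for large $N$.

For (iv), Gaussian noise of standard deviation $O(N^{-2}\gamma^{-3})$ gives $1$-zCDP over all $K$ steps for individuals with at most $I=T/N$ steps. Except with probability $1/N$, all $Kn$ noise values are $O(N^{-1/2}\gamma^{-3})$. This is below $\gamma$ when $c_0$ is large. The exceptional event adds at most one to the expected error.

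In both cases $g(x)=\mathrm{dist}(x,\Theta)+O(N^{7/8})$ is a valid guarantee, while sampling has error $\Omega(N)$ at some $x^i\in\Theta$. ∎
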